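# SHARP CONVERGENCE ORDERS FOR SELF-ADAPTIVE PROXIMAL POINT METHODS UNDER A ŁOJASIEWICZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theory of Hager and Zhang for inexact proximal point methods with regularization parameter $\beta\|\partial f(x)\|_{\inf}^\eta$ is extended to minimizers where quadratic growth fails. The function $f$ is lower semicontinuous on a Hilbert space, and the basic hypothesis is the local inequality $f-f^*\le a\|\partial f\|_{\inf}^{1+\nu}$ with $\nu\in(0,1]$. Analytic and semialgebraic functions on $\mathbb R^n$ always satisfy it for some $\nu$. The starting point is near a minimizer and has a small function gap and a small subgradient. If $|\eta-1|<\nu$, then every acceptable sequence converges, and the subgradient norms tend to zero with order at least $(1+\eta+\nu)/2$. For the relative error criterion, both the interval and the order are sharp, with polynomial examples when $1+1/\nu$ is an even integer greater than 2. The order rises to $\eta+\nu$ if the relative tolerance is less than 1 and a normality condition holds, as it does in the setting of Hager and Zhang and at generic minimizers of semialgebraic functions. When the subproblems are solved by a first-order method satisfying a uniform descent condition, the order is $\eta+\nu$ for every $\eta>1-\nu$, with no assumption on the solution set. All orders refer to outer iterations.

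**Key words.** proximal point, degenerate minimizer, Łojasiewicz inequality, superlinear convergence, self-adaptive method

**AMS subject classifications.** 90C26, 49J52, 65K05

## 1. Introduction.

We study the problem

$$\min\{f(x):x\in\mathcal H\},\tag{1.1}$$

where $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. The set $X$ of minimizers is assumed to be nonempty, $f^*$ is the minimum value, and $D(x,X)$ is the distance from $x$ to $X$.

A proximal point method obtains $x_{k+1}$ by approximately minimizing

$$F_k(x)=f(x)+\frac{\mu_k}{2}\|x-x_k\|^2.$$

Hager and Zhang [7, 8] tie $\mu_k$ to the size of the gradient. Let $\partial f$ be the basic (limiting) subdifferential, and let $\|S\|_{\inf}$ be the distance from the origin to a set $S$. Their rule can then be written

$$\mu_k=\beta g_k^\eta,\qquad g_k=\|\partial f(x_k)\|_{\inf},\tag{1.2}$$

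with $\beta,\eta>0$. For fixed $\theta,\lambda\ge0$, we call $x_{k+1}$ *acceptable* if

$$F_k(x_{k+1})\le f(x_k)\quad\text{and}\quad\|\partial F_k(x_{k+1})\|_{\inf}\le\mu_k\big(\theta\|x_{k+1}-x_k\|+\lambda g_k\big).\tag{C}$$

Criterion (C1) of [7] is the case $\theta=0$, $\lambda=1$. The relative error criterion (C2) is the case $\lambda=0$.

The main result for this method is [7, Thm. 4.4]. It assumes that, near some $\hat x\in X$, the function has a Lipschitz continuous second derivative, the set $X$ is convex, and

$$f(x)-f^*\ge\alpha D(x,X)^2\tag{1.3}$$

for some $\alpha>0$. For $\eta\in(0,2)$ and small $\theta$, it gives local convergence with $D(x_{k+1},X)=O(D(x_k,X)^{1+\eta})$. These hypotheses exclude flat minima such as that of $t^4$, singular solution sets, and nonsmooth functions.

We replace all three hypotheses by a Łojasiewicz inequality. There exist $a,\rho>0$ and $\nu\in(0,1]$ such that

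$$f(x)-f^*\le a\|\partial f(x)\|_{\inf}^{1+\nu}\quad\text{whenever }\|x-\hat x\|\le\rho\text{ and }f(x)-f^*\le\rho.\tag{L}$$

The setting of [7, Thm. 4.4] has $\nu=1$, while $|t|^p$ with $p\ge2$ has $\nu=1/(p-1)$. On $\mathbb R^n$, condition (L) holds for some $\nu$ at every minimizer of a real analytic function [13] or of a lower semicontinuous semialgebraic function [3, 5].

For monotone operators, the effect of letting $\mu_k\to0$ was analyzed by Rockafellar [19] and Luque [14]; see also Li and Mordukhovich [11] for Hölder error bounds. Monotonicity bounds the exact proximal step by the distance to the solution set. For nonconvex functions satisfying (L), Attouch and Bolte [2] and Attouch, Bolte, and Svaiter [4] prove convergence with $\mu_k$ bounded away from zero, and the rate in [2] is sublinear when $\nu<1$. Bolte, Daniilidis, Ley, and Mazet [6] bound the length of exact proximal sequences for semiconvex functions. Rebjock and Boumal [18] show that (1.3) and $C^2$ smoothness force $X$ to be a manifold and are accompanied by (L) with $\nu=1$.

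Superlinear rates with $\nu<1$ are known for some related methods. The framework of Qian and Pan [17], for regularization of degree $1+1/\omega$, gives such rates when $\nu>\omega$. Lee and Wright [10] treat proximal Newton-like methods with damping of the form (1.2) under a Hölder error bound of exponent $\nu$. Their order for the residual is at most $\eta+\nu$, and their theory needs $\nu>1/2$ and positive semidefinite approximations to the Jacobian. Newton-type subproblems are cheaper than those considered here, but these results impose a lower bound on $\nu$ for each fixed method.

Under (L), with $x_0$ near $\hat x$ and with $f(x_0)-f^*$ and $g_0$ small, we prove convergence to a minimizer and an estimate $g_{k+1}=O(g_k^q)$ in three cases.

| Further hypothesis | Range of $\eta$ | Order $q$ | Theorem |
|---|---|---|---|
| none | $1-\nu<\eta<1+\nu$ | $(1+\eta+\nu)/2$ | 3.2(i) |
| normality condition (N), $\kappa^2+\theta^2<1$ | $1-\nu<\eta<1+\nu$ | $\eta+\nu$ | 3.2(ii) |
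| descent condition (D), $\omega=1$ | $\eta>1-\nu$ | $\eta+\nu$ | 4.2(i) |

The first line shows that $\eta=1$ gives local superlinear convergence for every analytic or semialgebraic function, without knowledge of $\nu$. No other $\eta$ has this property. The upper bound in this line is elementary, but it is attained: under (C2), acceptable iterates can jump between branches of $X$ forever, which halves $q-1$.

The other two lines identify when this loss is avoided. The second contains [7, Thm. 4.4]. The third rests on a bound for the displacement of an inner descent method that is uniform in $\mu_k$ (Lemma 4.1). It removes the upper limit on $\eta$, so the method can have any prescribed order.

Section 2 discusses (L) and the normality condition. Section 3 analyzes arbitrary acceptable iterates, and section 4 analyzes iterates produced by descent. Section 5 establishes sharpness.

### 1.1. Notation.

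The closed ball with center $x$ and radius $r$ is $\mathcal B_r(x)$, and $\|\emptyset\|_{\inf}=\infty$. We write

$$e(x)=f(x)-f^*,\qquad g(x)=\|\partial f(x)\|_{\inf},\qquad e_k=e(x_k),\qquad s_k=x_{k+1}-x_k,$$

and

$$U_r=\{x\in\mathcal B_r(\hat x):e(x)\le r,\ g(x)\le r\}.$$

If $f$ is continuously differentiable, then $U_r$ is a neighborhood of $\hat x$. The rule (1.2) is always in force. If $g_k=0$, the iteration stops and we set $x_j=x_k$ for $j>k$. Since $\partial F_k(x)=\partial f(x)+\mu_k(x-x_k)$, criterion (C) implies

$$e_{k+1}+\frac{\mu_k}{2}\|s_k\|^2\le e_k,\tag{1.4}$$

$$g_{k+1}\le\beta g_k^\eta\big((1+\theta)\|s_k\|+\lambda g_k\big).\tag{1.5}$$

"Definable" means definable in an o-minimal structure on the real field. Semialgebraic functions, and restrictions of analytic functions to compact balls, are definable.

## 2. Łojasiewicz inequality and normality.

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and concave, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\infty)$. The Kurdyka–Łojasiewicz inequality at $\hat x$ is

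$$\varphi'(e(x))\,g(x)\ge1\quad\text{whenever }x\in\mathcal B_\rho(\hat x)\text{ and }0<e(x)\le\rho.\tag{KL}$$

Every lower semicontinuous definable function satisfies (KL) for some $\varphi$ and $\rho$ [3, 5]. Condition (L) is the special case

$$\varphi(t)=\frac{1+\nu}{\nu}\,a^{1/(1+\nu)}\,t^{\nu/(1+\nu)},\tag{2.1}$$

and we use this $\varphi$ whenever (L) is assumed. The following consequence is standard (see [9]).

**LEMMA 2.1.** *Suppose that* (L) *holds, and let $b=a(1+\nu)/\nu$. If $x\in\mathcal B_{\rho/2}(\hat x)$ and $e(x)\le\rho$, then*

$$D(x,X)\le\varphi(e(x))\le b\,g(x)^\nu.\tag{2.2}$$

*Proof.* The second inequality follows from (L) and (2.1). If the first fails, choose $r$ with $0<\varphi(e(x))<r<D(x,X)$ and put $c=\varphi(e(x))/r<1$. Ekeland's principle gives $z\in\mathcal B_r(x)$ such that $e(z)\le e(x)$ and $z$ minimizes $\varphi\circ e+c\|\cdot-z\|$. Since $r<D(x,X)\le\rho/2$, we have $z\in\mathcal B_\rho(\hat x)\setminus X$.

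By concavity of $\varphi$, the point $z$ also minimizes $\varphi'(e(z))f+c\|\cdot-z\|$. The sum rule for a lower semicontinuous and a Lipschitz function [15, Thm. 2.33] gives $\varphi'(e(z))g(z)\le c<1$. This contradicts (KL). ∎

We say that $f$ satisfies the *normality condition* at $\hat x$ with constant $\kappa\ge0$ if there exist $M\ge0$ and $r>0$ such that

$$\langle v,y-x\rangle\le\|v\|\big(\kappa\|y-x\|+MD(x,X)\big)\tag{N}$$

for all $x\in\mathcal B_r(\hat x)$ with $e(x)\le r$, all $v\in\partial f(x)$, and all $y\in X\cap\mathcal B_r(\hat x)$. Roughly speaking, subgradients do not point along the solution set. A convex function satisfies (N) with $\kappa=M=0$.

**PROPOSITION 2.2.** *In each of the following cases,* (N) *holds with every $\kappa>0$.*

(a) *$\hat x$ is an isolated point of $X$.*

(b) *$f=h\circ\Phi$, where $h$ is a proper lower semicontinuous convex function on a Hilbert space, $\Phi$ is continuously differentiable, and $\Phi'[\hat x]$ is surjective.*

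(c) *Near $\hat x$, the function $f$ is twice continuously differentiable and satisfies* (1.3). *In this case* (L) *holds with $\nu=1$, and $g(x)$ lies between two positive multiples of $D(x,X)$ near $\hat x$.*

(d) *$\mathcal H=\mathbb R^n$, $f$ is definable, and $\hat x$ belongs to a certain relatively open and dense subset of $X$.*

Part (c) is a form of the alignment of gradients with the normal space observed in [18]. Part (d) combines Thom stratifications with the projection argument of [5].

*Proof.* In case (b), there is a constant $C$ such that, for $x$ near $\hat x$, the operator $\Phi'[x]$ is surjective and $\|w\|\le C\|\Phi'[x]^*w\|$ for all $w$. By the chain rule [15, Prop. 1.112], each $v\in\partial f(x)$ equals $\Phi'[x]^*w$ for some $w\in\partial h(\Phi(x))$. For $y\in X$, convexity gives $\langle w,\Phi(y)-\Phi(x)\rangle\le0$. Hence

$$\langle v,y-x\rangle\le C\|v\|\,\|\Phi(y)-\Phi(x)-\Phi'[x](y-x)\|,$$

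which is at most $\kappa\|v\|\|y-x\|$ when $r$ is small.

In the other cases we may take $\kappa\le1$. Choose $\bar x\in X$ with $\|x-\bar x\|\le2D(x,X)$, so that $\bar x\in\mathcal B_{3r}(\hat x)$. By the triangle inequality, (N) holds with $M=4$ once we show that, for small $r$,

$$\langle v,y-\bar x\rangle\le\kappa\|v\|\|y-\bar x\|.\tag{2.3}$$

In case (a), this is immediate since $y=\bar x=\hat x$.

In case (c), [7, Lem. 2.1] states that (1.3) implies $g(x)\ge\alpha D(x,X)$ near $\hat x$. Taylor expansion about nearby points of $X$ gives $g(x)=O(D(x,X))$ and $e(x)=O(D(x,X)^2)$. This proves the last assertion of (c).

Let $H=f''[\hat x]$, and choose $r$ so that $\|f''-H\|\le\epsilon$ on $\mathcal B_{3r}(\hat x)$. Since $f'$ vanishes at $y$ and $\bar x$,

$$\|H(y-\bar x)\|\le\epsilon\|y-\bar x\|,\qquad\|v-H(x-\bar x)\|\le2\epsilon D(x,X).$$

The symmetry of $H$ yields

$$\langle v,y-\bar x\rangle\le4\epsilon D(x,X)\|y-\bar x\|\le(4\epsilon/\alpha)\|v\|\|y-\bar x\|,$$

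and (2.3) follows.

For (d), let $\pi$ be the last coordinate on $\mathbb R^{n+1}$. Loi's theorem on Thom stratifications [12] provides a finite partition of $\mathbb R^{n+1}$ into definable $C^1$ submanifolds, called strata, with the following properties:

- The graph of $f$ and the set $X\times\{f^*\}$ are unions of strata.
- The function $\pi$ has constant rank on each stratum.
- Let $K(z)$ be the intersection of $\ker\pi$ with the tangent space at $z$ to the stratum containing $z$. If $z_i\to z$ and $K(z_i)\to K$, then $K\supset K(z)$.

The boundary of a locally closed set is nowhere dense. Thus, for $\hat x$ in a relatively open and dense subset of $X$, the set $X\times\{f^*\}$ coincides with a single stratum near $(\hat x,f^*)$. Fix such an $\hat x$. Let $T$ be the tangent space to $X$ at $\hat x$, and let $P$ be the orthogonal projection onto $T$. Then $K(\hat x,f^*)=T\times\{0\}$.

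Let $v$ be a Fréchet subgradient at $x$, and let $(u,0)\in K(x,f(x))$. There is a curve $x(t)=x+tu+o(t)$ with $f(x(t))=f(x)+o(t)$. Using both signs of $t$, we obtain $\langle v,u\rangle=0$. Thus $(v,0)$ is orthogonal to $K(x,f(x))$.

The third property and compactness of the Grassmannians now show that, for any $\epsilon>0$, we have $\|Pv\|\le\epsilon\|v\|$ whenever $(x,f(x))$ is sufficiently near $(\hat x,f^*)$. This inequality passes to limits, so it also holds for basic subgradients. Since $X$ is a $C^1$ manifold near $\hat x$, we have $\|(I-P)(y-\bar x)\|\le\epsilon\|y-\bar x\|$ for small $r$. Therefore (2.3) holds with $\kappa=2\epsilon$. ∎

## 3. Convergence analysis for arbitrary acceptable iterates.

We begin by converting a bound on the step into a convergence estimate.

**LEMMA 3.1.** *Suppose that* (L) *holds. Let $c,r>0$ and $\tau\in(0,1]$, with $\eta+\tau>1$. There exist $\epsilon,c_1,c_2>0$ with the following property. If the iterates satisfy* (C), *$x_0\in U_\epsilon$, and*

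$$\|s_k\|\le c\,g_k^\tau\quad\text{whenever }x_k\in U_r,\tag{3.1}$$

*then they remain in $U_r$ and converge to some $x^*\in X$, and for every $k$,*

$$g_{k+1}\le c_1g_k^{\eta+\tau}\le\tfrac12g_k,\qquad\|x_k-x^*\|\le c_2g_k^\tau.\tag{3.2}$$

*Proof.* We may assume that $r\le\min\{1,\rho\}$. Put $c_1=\beta((1+\theta)c+\lambda)$ and $c_2=c/(1-2^{-\tau})$. Choose $\epsilon$ so that

$$c_1\epsilon^{\eta+\tau-1}\le\tfrac12,\qquad\epsilon+c_2\epsilon^\tau\le r.$$

Suppose that $x_j\in U_r$ and $g_j\le2^{-j}\epsilon$ for all $j\le k$, which is true for $k=0$. By (1.5), (3.1), and $g_k\le g_k^\tau$, we have $g_{k+1}\le c_1g_k^{\eta+\tau}\le g_k/2$. Also $e_{k+1}\le e_0\le r$, and

$$\|x_{k+1}-\hat x\|\le\epsilon+c\sum_{j=0}^k(2^{-j}\epsilon)^\tau\le r.$$

This completes the induction.

It follows that $\sum_{j\ge k}\|s_j\|\le c_2g_k^\tau$, so the iterates have a limit $x^*$ satisfying (3.2). By (L), $e_k\to0$. Lower semicontinuity gives $x^*\in X$. ∎

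**THEOREM 3.2.** *Suppose that the hypotheses below hold:*

(A0) *$f$ satisfies* (L) *at $\hat x\in X$.*

(A1) *$1-\nu<\eta<1+\nu$.*

(A2) *The iterates satisfy* (C).

*Then there are constants $\epsilon,c_1,c_2>0$, independent of the sequence, for which the following statements hold whenever $x_0\in U_\epsilon$.*

(i) *The iterates converge to some $x^*\in X$, and for every $k$,*

$$g_{k+1}\le c_1g_k^{(1+\eta+\nu)/2},\qquad\|x_k-x^*\|\le c_2g_k^{(1+\nu-\eta)/2}.\tag{3.3}$$

(ii) *If* (N) *also holds at $\hat x$ with $\kappa^2+\theta^2<1$, then for every $k$,*

$$g_{k+1}\le c_1g_k^{\eta+\nu},\qquad\|x_k-x^*\|\le c_2g_k^\nu.\tag{3.4}$$

*Proof.* If $x_k\in U_\rho$ and $g_k>0$, then (1.4) and (L) give

$$\|s_k\|^2\le\frac{2e_k}{\mu_k}\le\frac{2a}{\beta}\,g_k^{1+\nu-\eta}.\tag{3.5}$$

Let $\tau=(1+\nu-\eta)/2$. By (A1), we have $0<\tau<\nu$ and $\eta+\tau>1$. Lemma 3.1 proves (i).

For (ii), we verify (3.1) with $\tau=\nu$. Let $r_0\le\rho/2$ be a radius for which (N) holds. By (3.5), we can choose $r\le\min\{1,r_0/3\}$ so that $x_k\in U_r$ implies $x_{k+1}\in\mathcal B_{r_0}(\hat x)$. Choose $\vartheta\in(\theta,1)$ with

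$$\delta:=\sqrt{1-\vartheta^2}-\kappa>0.$$

Let $x_k\in U_r$ and $g_k>0$. If $(\vartheta-\theta)\|s_k\|\le\lambda g_k$, the required bound follows from $g_k\le g_k^\nu$. Otherwise, (C) provides $v\in\partial f(x_{k+1})$ with

$$\|v+\mu_ks_k\|<\vartheta\mu_k\|s_k\|.$$

In particular $v\ne0$. As in the relative error analysis of Solodov and Svaiter [20], squaring gives an angle estimate:

$$-2\mu_k\langle v,s_k\rangle\ge\|v\|^2+(1-\vartheta^2)\mu_k^2\|s_k\|^2\ge2\mu_k\sqrt{1-\vartheta^2}\,\|v\|\|s_k\|.\tag{3.6}$$

Choose $y\in X$ with $\|y-x_k\|\le2D(x_k,X)$. Then $y\in\mathcal B_{r_0}(\hat x)$. Since $e_{k+1}\le e_k$, Lemma 2.1 shows that both $D(x_k,X)$ and $D(x_{k+1},X)$ are at most $\varphi(e_k)\le bg_k^\nu$. Combining (3.6) with (N) at $x=x_{k+1}$, we obtain

$$\begin{aligned}\sqrt{1-\vartheta^2}\,\|s_k\|&\le\frac{\langle v,x_k-y\rangle+\langle v,y-x_{k+1}\rangle}{\|v\|}\\&\le\|x_k-y\|+\kappa\|y-x_{k+1}\|+MD(x_{k+1},X)\\&\le\kappa\|s_k\|+(4+M)\,b\,g_k^\nu.\end{aligned}$$

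Hence $\|s_k\|\le(4+M)b\,g_k^\nu/\delta$, and Lemma 3.1 gives (3.4). ∎

*Remark.* In each case of Proposition 2.2, part (ii) applies for every $\theta<1$. Under the hypotheses of [7, Thm. 4.4], case (c) holds, $\nu=1$, and $g_k$ is comparable to $D(x_k,X)$. Then (A1) reads $0<\eta<2$, and (3.2) with $\tau=1$ gives

$$D(x_{k+1},X)=O(\mu_kD(x_k,X)),\qquad\|x_k-x^*\|=O(2^{-k}D(x_0,X)).$$

Thus Theorem 3.2 contains that theorem.

For analytic functions, the choice $\eta=1$ also gives a global statement. It does not require that a minimizer exist.

**COROLLARY 3.3.** *Let $f$ be real analytic on $\mathbb R^n$, let $\eta=1$, and let the iterates satisfy* (C2) *with any $\theta\ge0$ and any $x_0$. If they have a cluster point $x^*$, then they converge to $x^*$, $f'[x^*]=0$, and $g_{k+1}=O(g_k^{1+\nu/2})$ for some $\nu\in(0,1]$ depending only on $f$ and $x^*$.*

*Proof.* We may assume that $g_k>0$ for all $k$. By (C2), $s_k\ne0$, so $f(x_k)$ decreases strictly to $f(x^*)$ and $\mu_k\|s_k\|^2\to0$.

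Suppose that $f'[x^*]\ne0$. Along a subsequence converging to $x^*$, the parameters $\mu_k$ have a positive limit. Along this subsequence, $s_k\to0$, so $x_{k+1}\to x^*$, while $g_{k+1}\to0$ by (1.5). This is a contradiction.

Now put $\tilde f=\max\{f,f(x^*)\}$. This function agrees with $f$ near each iterate and is minimized at $x^*$. Łojasiewicz's inequality [13] states that $|f(x)-f(x^*)|\le a\|f'[x]\|^{1+\nu}$ near $x^*$ for some $a>0$ and $\nu\in(0,1]$. Hence $\tilde f$ satisfies (L) at $x^*$. Apply Theorem 3.2(i) to $\tilde f$, starting from an iterate sufficiently close to $x^*$. ∎

## 4. Convergence analysis for iterates produced by descent.

In practice, $x_{k+1}$ is found by applying an iterative method to $F_k$, starting at $x_k$. We show that this information can replace both (N) and the upper bound on $\eta$. Fix $\sigma,\omega\in(0,1]$, independent of $k$.

**(D)** There are points $y_0=x_k,y_1,\dots,y_N=x_{k+1}$ such that, with $d_j=\|y_{j+1}-y_j\|$ and $d_{-1}=g_k^\omega$,

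$$F_k(y_j)-F_k(y_{j+1})\ge\sigma\|\partial F_k(y_j)\|_{\inf}\max\{2d_j-d_{j-1},0\},\qquad0\le j<N.$$

Here $\infty\cdot0=0$, and the number $N$ of inner steps is unrestricted. Condition (D) combines two familiar notions of descent.

The first is the condition $F_k(y_j)-F_k(y_{j+1})\ge2\sigma\|F_k'[y_j]\|d_j$ of Absil, Mahony, and Andrews [1]. It implies (D) with $\omega=1$, and it holds for steepest descent with an Armijo line search.

The second is the pair of conditions used in [4] for $\omega=1$ and in [17] for general $\omega$:

$$F_k(y_j)-F_k(y_{j+1})\ge Ad_j^{1+1/\omega},\qquad\|\partial F_k(y_{j+1})\|_{\inf}\le Bd_j^{1/\omega},\tag{4.1}$$

with $A>0$ and $B\ge1$. The definition of $d_{-1}$ ensures that $\|\partial F_k(y_j)\|_{\inf}\le Bd_{j-1}^{1/\omega}$ also for $j=0$. If $2d_j>d_{j-1}$, then

$$d_j^{1+1/\omega}\ge(d_{j-1}/2)^{1/\omega-1}d_j^2\ge2^{1-1/\omega}d_{j-1}^{1/\omega}(2d_j-d_{j-1}).$$

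Thus (4.1) implies (D) with $\sigma=\min\{1,2^{1-1/\omega}A/B\}$.

For example, let $f=f_1+f_2$ on $\mathbb R^n$, where $f_1'$ has Lipschitz constant $L\ge1$ and $f_2$ is lower semicontinuous and bounded below. The proximal gradient method for $F_k$, with stepsize $1/(2(L+\mu_k))$, satisfies (4.1) with $\omega=1$, $A=(L+\mu_k)/2$, and $B=3(L+\mu_k)$; see [4]. So (D) holds with $\sigma=1/6$. When $f''$ is Lipschitz continuous, cubic regularization [16] satisfies (4.1) with $\omega=1/2$ and constants independent of $k$.

An inner method satisfying (4.1) reaches an acceptable point in finitely many steps if $g_k>0$ and $\theta+\lambda>0$. Indeed, $d_0>0$, so $F_k(y_j)\le F_k(y_1)<f(x_k)$ for $j\ge1$. By lower semicontinuity, these $y_j$ stay away from $x_k$. On the other hand, $d_j\to0$ because $F_k$ is bounded below, and hence $\|\partial F_k(y_j)\|_{\inf}\to0$.

The next lemma is the main estimate. Its telescoping form follows the Łojasiewicz length argument, as used for descent sequences in [1, 4] and for exact proximal steps in [6]. The difficulty here is that the inner method decreases $F_k$, while (KL) is known only for $f$. We apply (KL) to a shifted value of $F_k$, which gives a constant independent of $\mu_k$.

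**LEMMA 4.1.** *Suppose that* (KL) *holds, $x_k\in\mathcal B_{\rho/2}(\hat x)$, $e_k\le\rho$, and $g_k<\infty$. For any $\mu_k>0$, condition* (D) *implies*

$$\min\{\|s_k\|,\rho\}\le\frac4\sigma\big(\varphi(e_k)-\varphi(e_{k+1})\big)+2g_k^\omega.\tag{4.2}$$

*Proof.* Let $R=\min\{\|s_k\|,\rho\}$ and $\Delta=\varphi(e_k)-\varphi(e_{k+1})$. Since $\Delta\ge0$, we may assume that $R>0$. Let $J$ be the first index with $\|y_J-x_k\|\ge R/2$, and define

$$t_j=F_k(y_j)-f^*-\frac{\mu_kR^2}{8},\qquad0\le j\le J.$$

The values $F_k(y_j)$ are nonincreasing, and each is at least $F_k(x_{k+1})\ge f(x_{k+1})+\mu_kR^2/2$. Therefore

$$e_k\ge t_0\ge t_1\ge\dots\ge t_J\ge e_{k+1}+\frac{3\mu_kR^2}{8}>0.\tag{4.3}$$

For $j<J$, we have $\|y_j-x_k\|<R/2$. Hence $y_j\in\mathcal B_\rho(\hat x)$ and $t_j\le e(y_j)\le e_k\le\rho$. Since $\varphi'$ is nonincreasing, (KL) gives

$$\varphi'(t_j)\,g(y_j)\ge1,\qquad j<J.\tag{4.4}$$

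Suppose first that $g(y_j)\le\mu_kR$ for some $j<J$. By concavity, (4.3), and (4.4),

$$\Delta\ge\varphi(t_j)-\varphi(e_{k+1})\ge\varphi'(t_j)(t_j-e_{k+1})\ge\frac{1}{\mu_kR}\cdot\frac{3\mu_kR^2}{8}=\frac{3R}{8}.$$

This implies (4.2), since $\sigma\le1$.

Otherwise, $g(y_j)>\mu_kR$ for every $j<J$. Then

$$\|\partial F_k(y_j)\|_{\inf}\ge g(y_j)-\frac{\mu_kR}{2}\ge\frac{g(y_j)}{2}.$$

Concavity, (D), and (4.4) yield

$$\varphi(t_j)-\varphi(t_{j+1})\ge\varphi'(t_j)\big(F_k(y_j)-F_k(y_{j+1})\big)\ge\frac\sigma2(2d_j-d_{j-1}).$$

Summing over $j<J$ and using (4.3), we obtain

$$\Delta\ge\frac\sigma2\Big(\sum_{j=0}^{J-1}d_j-d_{-1}\Big)\ge\frac\sigma2\Big(\frac R2-g_k^\omega\Big),$$

which is (4.2). ∎

**THEOREM 4.2.** *Suppose that the hypotheses below hold:*

(B0) *$f$ satisfies* (KL) *at $\hat x\in X$.*

(B1) *The iterates satisfy* (C) *and* (D).

(i) *Assume that* (L) *holds, let $\tau=\min\{\nu,\omega\}$, and let $\eta>1-\tau$. There are $\epsilon,c_1,c_2>0$, independent of the sequence, such that if $x_0\in U_\epsilon$, then the iterates converge to some $x^*\in X$, and for every $k$,*

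$$g_{k+1}\le c_1g_k^{\eta+\tau},\qquad\|x_k-x^*\|\le c_2g_k^\tau.\tag{4.5}$$

(ii) *For general $\varphi$, let $\eta\ge1$. There is $\epsilon>0$ such that if $x_0\in U_\epsilon$, then $\sum_k\|s_k\|<\infty$, the iterates converge to a point of $X$, and $g_{k+1}=o(g_k^\eta)$.*

*Proof.* For (i), let $c=2+4b/\sigma$, and choose $r\le\min\{1,\rho/2\}$ with $cr^\tau<\rho$. If $x_k\in U_r$, then Lemmas 2.1 and 4.1 give

$$\min\{\|s_k\|,\rho\}\le cg_k^\tau<\rho.$$

Thus (3.1) holds, and Lemma 3.1 applies.

For (ii), put

$$\ell=\frac4\sigma\varphi(\epsilon)+\frac{2\epsilon^\omega}{1-2^{-\omega}}.$$

Choose $\epsilon\le1$ so small that $\epsilon+\ell\le\rho/2$ and $\beta((1+\theta)\ell+\lambda\epsilon)\le1/2$.

Suppose that $x_j\in\mathcal B_{\rho/2}(\hat x)$ and $g_j\le2^{-j}\epsilon$ for all $j\le k$. For each such $j$, the right side of (4.2) is at most $\ell<\rho$, so it bounds $\|s_j\|$. Summation gives $\sum_{j\le k}\|s_j\|\le\ell$. Hence $x_{k+1}\in\mathcal B_{\rho/2}(\hat x)$, and (1.5) gives $g_{k+1}\le g_k/2$. By induction, the sequence has length at most $\ell$ and $g_k\to0$.

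If $e_k$ decreased to a limit $e_\infty>0$, then (KL) would give $g_k\ge1/\varphi'(e_\infty)$, which is impossible. So the limit of the iterates belongs to $X$. Finally, (1.5) and $s_k\to0$ give $g_{k+1}=o(g_k^\eta)$. ∎

*Remark.* For the first-order inner methods above, $\omega=1$, and the order in (4.5) is $\eta+\nu$. Cubic regularization gives the same order when $\nu\le1/2$. Part (ii) applies to every lower semicontinuous definable function, including functions as flat as $\exp(-1/t^2)$.

## 5. Sharpness of the estimates.

Throughout this section, $\nu\in(0,1]$ and $p=1+1/\nu\ge2$. On $\mathbb R^3$, define

$$f(u,v,w)=\psi(u,v)+|w|^p,\qquad\psi(u,v)=\begin{cases}u^2v^2&\text{if }p\ge4,\\[2pt]u^2v^2/(u^2+v^2)&\text{if }p<4,\end{cases}\tag{5.1}$$

with $\psi(0,0)=0$. The solution set is the union of two coordinate axes; a smooth cross-shaped example also appears in [18, Rem. 2.19]. When $p\ge4$ is an even integer, $f$ is a polynomial.

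**THEOREM 5.1.** *The function* (5.1) *satisfies* (L) *at the origin. Let $\beta,\theta>0$, $1-\nu<\eta<1+\nu$, and $\tau=(1+\nu-\eta)/2$. There is $c>0$ such that every neighborhood of the origin contains a sequence that satisfies* (C2), *converges to the origin, and has*

$$g_k>0,\qquad g_{k+1}=c\beta\,g_k^{(1+\eta+\nu)/2},\qquad\|x_k\|/g_k^\tau\to c.$$

*Proof.* The function $\psi$ is continuously differentiable and homogeneous of degree $m\le p$, where $m=4$ or $m=2$. In these two cases, respectively,

$$\|\psi'\|^2=4u^2v^2(u^2+v^2)\ge\psi^{3/2},\qquad\|\psi'\|^2=\frac{4u^2v^2(u^6+v^6)}{(u^2+v^2)^4}\ge\psi.$$

Thus $\psi\le\|\psi'\|^{m/(m-1)}$. Since $m/(m-1)\ge1+\nu$, we have $f\le2g^{1+\nu}$ wherever $g\le1$. This proves (L). In both cases,

$$\psi'(1,t)=\big(O(t^2),\,2t+O(t^3)\big)\quad\text{as }t\to0.\tag{5.2}$$

We may assume that $\theta\le1$. Put

$$\xi=\theta/2,\qquad\zeta=\sqrt{1-\xi^2},\qquad c^2=(\xi/p)^{1+\nu}/\beta.$$

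Define $\gamma_{k+1}=c\beta\gamma_k^{\eta+\tau}$, with $\gamma_0>0$ small enough that $\gamma_k\to0$. Let

$$r_k=c\gamma_k^\tau,\qquad w_k=(\xi\gamma_k/p)^\nu.$$

Since $0<\tau<\nu$ and $(m-1)\tau<1$, the ratios $r_{k+1}/r_k$, $w_k/r_k$, and $\gamma_k/r_k^{m-1}$ all tend to zero. By (5.2) and continuity, for large $k$ there are $t_k>0$ with $t_k\to0$ and

$$r_k^{m-1}\|\psi'(1,t_k)\|=\zeta\gamma_k.$$

Set

$$x_k=(r_k,t_kr_k,w_k)\ \text{ for even }k,\qquad x_k=(t_kr_k,r_k,w_k)\ \text{ for odd }k.$$

Since $pw_k^{p-1}=\xi\gamma_k$, we have $g_k=\gamma_k$. Consequently, $\mu_kr_k=\gamma_{k+1}$.

It remains to check (C2). As $k\to\infty$ through even values,

$$s_k/r_k\to(-1,0,0),\qquad f'[x_{k+1}]/\gamma_{k+1}\to(\zeta,0,\xi).$$

For odd values, the first two coordinates are interchanged. In either case,

$$\frac{\|F_k'[x_{k+1}]\|}{\mu_k\|s_k\|}\to\sqrt{(1-\zeta)^2+\xi^2}\le\sqrt2\,\xi<\theta.$$

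Moreover, $\eta+2\tau=1+\nu$, so

$$f(x_k)\ge w_k^p=\beta c^2\gamma_k^{1+\nu}=\mu_kr_k^2,$$

whereas

$$F_k(x_{k+1})\le2\gamma_{k+1}^{1+\nu}+\frac{\mu_k}{2}\|s_k\|^2=\Big(\frac12+o(1)\Big)\mu_kr_k^2.$$

Hence (C2) holds for all large $k$. Discarding finitely many terms gives the required sequence. ∎

Both exponents in (3.3) are therefore optimal. Since $(1+\eta+\nu)/2<\eta+\nu$ in this range, (N) cannot be omitted from Theorem 3.2(ii), nor (D) from Theorem 4.2(i). We now turn to the order $\eta+\nu$ and the endpoints in (A1).

**PROPOSITION 5.2.** *Both functions below satisfy* (L) *with exponent $\nu$ at their minimizers.*

(a) *Let $f(x)=|x|^p$ on $\mathbb R$, let $x_0\ne0$, and suppose that* (C2) *holds with $\theta<1$. If $g_{k+1}/g_k\to0$, then $\eta>1-\nu$ and*

$$\liminf_{k\to\infty}\frac{g_{k+1}}{g_k^{\eta+\nu}}\ge(1-\theta)\beta p^{-\nu}.$$

(b) *Let $f(x)=|x^2-1|^p$ on $\mathbb R$. Suppose that $\eta>1+\nu$, or that $\eta=1+\nu$ and $\beta$ is sufficiently small. There are sequences starting arbitrarily near $1$ that satisfy* (C) *with $\theta=\lambda=0$ and accumulate at both $1$ and $-1$.*

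*Proof.* Condition (L) follows by differentiation.

In (a), criterion (C2) gives $s_k\ne0$ and $g_{k+1}\ge(1-\theta)\mu_k|s_k|>0$ for every $k$. We have $|x_k|=(g_k/p)^\nu$, so $g_{k+1}/g_k\to0$ implies $|s_k|/|x_k|\to1$. This proves the lower bound, which is incompatible with $g_{k+1}/g_k\to0$ if $\eta+\nu\le1$.

In (b), for $1/2\le|x|<1$, we have

$$c\,g(x)^{1+\nu}\le f(x)\le g(x)^{1+\nu},\qquad c=(2p)^{-(1+\nu)}.$$

Let $x_k\in[1/2,1)$. If $\eta=1+\nu$, assume that $4\beta\le c$. For all sufficiently small $g_k$,

$$2\mu_k<\min\{1,\ f'[-1/2],\ g_k/2\},\qquad4\mu_k\le c\,g_k^{1+\nu}.$$

Then $F_k'[-1]<0<F_k'[-1/2]$, so $F_k'$ has a zero $x_{k+1}\in(-1,-1/2)$. It satisfies $g_{k+1}\le2\mu_k\le g_k/2$ and

$$F_k(x_{k+1})\le(2\mu_k)^{1+\nu}+2\mu_k\le4\mu_k\le f(x_k).$$

By symmetry, this construction can be repeated indefinitely. The signs of the iterates alternate, and $|x_k|\to1$. ∎

For any $\eta\ne1$, we can choose an even integer $p$ with $\nu<|\eta-1|$. Proposition 5.2 then supplies a polynomial for which either local convergence or superlinear convergence fails. Thus $\eta=1$ is the only exponent that works for all polynomials and all acceptable iterates.

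## 6. Final discussion.

Quadratic growth is not needed for the superlinear convergence of self-adaptive proximal point methods. Under (L) and (C2), with $0<\theta<1$, the range of exponents that works for every $\beta$ is exactly $|\eta-1|<\nu$, and the worst-case order is exactly $(1+\eta+\nu)/2$. The better order $\eta+\nu$ is obtained in two ways. One is the normality condition with $\kappa^2+\theta^2<1$, which covers the smooth theory of [7] and generic minimizers of semialgebraic functions. The other is an inner solver satisfying (D) with $\omega\ge\nu$, which needs no structure in $X$ and allows every $\eta>1-\nu$.

The orders proved here are Q-orders for the subgradient norms and R-orders for the iterates. They do not measure the work of the inner solver, which may grow as $\mu_k\to0$. Theorem 5.1 uses a positive relative tolerance; we have not determined the worst-case order for (C1), or for exact stationary points of $F_k$, when neither (N) nor (D) is assumed.

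## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

[3] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality*, Math. Oper. Res., 35 (2010), pp. 438–457.

[4] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods*, Math. Program., 137 (2013), pp. 91–129.

[5] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572.

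[6] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., 362 (2010), pp. 3319–3363.

[7] W. W. Hager and H. Zhang, *Asymptotic convergence analysis of a new class of proximal point methods*, SIAM J. Control Optim., 46 (2007), pp. 1683–1704.

[8] W. W. Hager and H. Zhang, *Self-adaptive inexact proximal point methods*, Comput. Optim. Appl., 39 (2008), pp. 161–181.

[9] A. D. Ioffe, *Metric regularity and subdifferential calculus*, Russian Math. Surveys, 55 (2000), pp. 501–558.

[10] C.-p. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[11] G. Li and B. S. Mordukhovich, *Hölder metric subregularity with applications to proximal point method*, SIAM J. Optim., 22 (2012), pp. 1655–1684.

[12] T. L. Loi, *Thom stratifications for functions definable in o-minimal structures on $(\mathbb R,+,\cdot)$*, C. R. Acad. Sci. Paris Sér. I Math., 324 (1997), pp. 1391–1394.

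[13] S. Łojasiewicz, *Une propriété topologique des sous-ensembles analytiques réels*, in Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, pp. 87–89.

[14] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim., 22 (1984), pp. 277–293.

[15] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation* I, Springer-Verlag, Berlin, 2006.

[16] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[17] Y. Qian and S. Pan, *A superlinear convergence framework for Kurdyka–Łojasiewicz optimization*, arXiv:2210.12449, 2023.

[18] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions*, arXiv:2303.00096, 2024.

[19] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

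[20] M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., 6 (1999), pp. 59–70.
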